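# The Sharp Local Rate of BFGS with Unit Steps and a Rate for a Nonmonotone SQP Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed of superlinear convergence of methods based on the classical BFGS update is studied. Near a minimizer in $R^n$, $n\ge2$, with positive definite and Lipschitz continuous Hessian, the BFGS method with unit steps reduces the error in $k$ iterations by a factor of at most $2^{-(1-\varepsilon)k^2/(2(n-1))}$. This holds once $k\ge C(\varepsilon)\,n\log\kappa$, if the initial matrix overestimates the Hessian by a factor of at most $\kappa$. Earlier bounds have an exponent of order $k\log k$. Quadratic examples, whose starting points may depend on $k$, show that the constant $1/(2(n-1))$ is optimal. We then consider an SQP method with always feasible subproblems, nonmonotone line search and BFGS updates. Assume an extended Mangasarian–Fromovitz condition, bounded iterates, and bounded, uniformly positive definite matrices. At a regular solution with $p\ge2$ degrees of freedom, its error is at most $2^{-(1-o(1))k^2/(4(p-1))}$, and 4 can be replaced by 2 if the active constraints are affine. No Dennis–Moré condition is assumed, and the Hessian of the Lagrangian may be indefinite.

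**Key words:** Nonlinear optimization, BFGS update, SQP method, Nonmonotone line search, Superlinear convergence, Worst-case rate

## 1. Introduction

We consider the problem

$$\min_{x\in R^n} f(x)\quad\text{s.t.}\quad g(x)\le0,\tag{1}$$

where $f:R^n\to R$ and $g:R^n\to R^m$ are smooth. Its Lagrangian is $L(x,\lambda)=f(x)+\lambda^Tg(x)$. An SQP method obtains a direction $d_k$ and a multiplier $\lambda_k$ from the subproblem

$$\min_{d\in R^n}\ \nabla f(x_k)^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad g(x_k)+g'(x_k)d\le0.\tag{2}$$

The positive definite matrix $B_k$ is usually revised by the BFGS formula

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k},\tag{3}$$

where $s_k=x_{k+1}-x_k$ and $y_k=\nabla_xL(x_{k+1},\lambda_k)-\nabla_xL(x_k,\lambda_k)$. Without constraints this is the BFGS method.

The local theory of such methods goes back to Broyden et al. (1973), Dennis and Moré (1974), Han (1976), Powell (1976, 1978) and Boggs et al. (1982). Burke and Han (1989) and Zhou (1997) relaxed (2) so that it is always feasible. Zhang and Zhang (2001) combined that relaxation with the nonmonotone line search of Grippo et al. (1986) and Panier and Tits (1991). They proved superlinear convergence by assuming the Dennis–Moré condition on $B_k$, and used a BFGS update in their computations. This leaves open what rate the update itself produces.

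Even without constraints, explicit rates are recent. Rodomanov and Nesterov (2021b) obtained an error bound of the form $(Cn\log\kappa/k)^{k/2}$, where $\kappa$ is the condition number. Jin and Mokhtari (2023) obtained $(1/k)^{k/2}$ for a good initial matrix. Global bounds of the same type were given by Jin et al. (2024) and, for linear equality constraints, by Jin and Yu (2027). All these exponents are of order $k\log k$.

Exponents of order $k^2$ are known for greedy and random updates (Rodomanov and Nesterov, 2021a; Lin et al., 2022). Those methods update along specially chosen directions and use second derivatives. For the classical update with unit steps, Powell (1986) analysed quadratic functions of two variables.

In this paper we show that the classical update has an exponent of order $k^2$ in every dimension $n\ge2$, and we find its worst-case constant. The results are as follows.

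(a) Suppose there are no constraints and the Hessian is Lipschitz continuous, with value $W\succ0$ at the minimizer $x^*$. If $W\preceq B_0\preceq\kappa W$ and $x_0$ is close to $x^*$, then unit steps give

$$\|x_k-x^*\|_W\le2^{-(1-\varepsilon)\frac{k^2}{2(n-1)}}\|x_0-x^*\|_W\qquad\text{for }k\ge C(\varepsilon)\,n\log\kappa$$

(Theorem 5.1). For uniformly convex functions and the usual Wolfe line search, the same asymptotic rate holds from any $x_0$ and any $B_0\succ0$ (Corollary 5.1).

(b) The factor $1-\varepsilon$ in this uniform bound cannot be replaced by $1+\varepsilon$, even for quadratic functions (Theorem 6.1). So, for fixed $n$ and $\kappa$, the worst-case number of iterations needed for relative accuracy $\epsilon\to0$ in the setting of Theorem 5.1 is

$$(1+o(1))\sqrt{2(n-1)\log_2(1/\epsilon)}.$$

The earlier bounds give $O(\log(1/\epsilon)/\log\log(1/\epsilon))$.

(c) For a version of the algorithm of Zhang and Zhang, an asymptotic bound of the same form holds with $n$ replaced by the number $p\ge2$ of degrees of freedom at a regular solution. Curved constraints cost at most a factor 2 in the exponent (Theorem 5.2). We keep their constraint qualification and their boundedness assumptions on the iterates and matrices, and drop their Dennis–Moré assumption.

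The usual analysis shows that the contraction ratios are square summable, so that $O(\delta^{-2})$ of them exceed $\delta$. We show that only about $(n-1)\log_2(1/\delta)$ of them do. The tool is the determinant $\det(I-iF/\delta)$, where $F$ is the error of the inverse matrix. After a step whose ratio is small but much larger than $\delta$, two updates divide the modulus of this determinant by nearly 4 or more.

Section 2 contains the matrix lemmas and the main estimate. The algorithms are stated in Section 3, and global convergence of the SQP method is proved in Section 4. Section 5 gives the rates. Examples showing sharpness, and some discussions, are in the last section.

We use the following symbols.

1. $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_B=(x^TBx)^{1/2}$.
2. $\Pi_v=I-vv^T$ for a real unit vector $v$. Transposes are never conjugated.
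3. $\log$ is the natural logarithm.
4. $C$ and $c$ are positive constants that may change from line to line.

## 2. Notation and Lemmas

All matrices in this section are $p\times p$, with $p\ge2$. For an invertible real or complex symmetric matrix $M$ and a real unit vector $v$, put

$$M^v=\Pi_vM\Pi_v+vv^T,\qquad\tau=v^TM^{-1}v.$$

Cramer's rule and direct multiplication give

$$\det M^v=\tau\det M,\qquad (M^v)^{-1}=M^{-1}-\frac{M^{-1}vv^TM^{-1}}{\tau}+vv^T\quad(\tau\ne0).\tag{4}$$

So if $H=B^{-1}\succ0$, then $H^v$ is the inverse of the BFGS update of $B$ with $s=y=v$. Its eigenvalues lie in the smallest interval that contains 1 and the spectrum of $H$. We also have the classical identity $I-H^v=\Pi_v(I-H)\Pi_v$.

For a real symmetric matrix $F$ with eigenvalues $\phi_j$, and for $\delta>0$, define

$$R_\delta(F)=(I-iF/\delta)^{-1},\qquad U_\delta(F)=\log|\det(I-iF/\delta)|=\frac12\sum_{j=1}^p\log\Big(1+\frac{\phi_j^2}{\delta^2}\Big)\ge0.$$

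The spectral theorem and Weyl's inequality give

$$\|R_\delta(F)\|\le1,\qquad\|R_\delta(F)F\|\le\delta,\qquad|U_\delta(F)-U_\delta(G)|\le\frac{p}{2\delta}\|F-G\|.\tag{5}$$

**LEMMA 2.1.** *Let $v,w$ be real unit vectors, $F'=\Pi_vF\Pi_v$ and $F''=\Pi_wF'\Pi_w$. Then*

$$\exp\big(U_\delta(F'')-U_\delta(F)\big)\le\min\Big\{1,\ \frac14+4\|R_\delta(F)w\|\Big\}.$$

*Proof.* Write $R=R_\delta(F)$, $R'=R_\delta(F')$, $\tau=v^TRv$, $a=v^Tw$ and $h=\|Rw\|\le1$. Since $I-iF'/\delta=(I-iF/\delta)^v$ is invertible, $\tau\ne0$. Applying (4) twice gives

$$\frac{\det(I-iF''/\delta)}{\det(I-iF/\delta)}=\tau\,w^TR'w=\tau\,w^TRw-(v^TRw)^2+\tau a^2.$$

The middle expression has modulus at most 1, by (5).

Write $v=aw+u$, so that $\|u\|^2=1-a^2$. Then $\tau=u^TRu+a(Rw)^T(u+v)$, and hence $|\tau|\le1-a^2+2h$. The last expression therefore has modulus at most

$$h+h^2+a^2(1-a^2)+2h\le\tfrac14+4h.\qquad\square$$

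We also need a potential of the usual kind,

$$V(H)=\operatorname{tr}(H-I)-\log\det H+\|I-H\|_F^2\ge0.$$

Its first two terms form the potential of Rodomanov and Nesterov (2021b), a relative of that of Byrd and Nocedal (1989). The last term is the one used by Broyden et al. (1973).

**LEMMA 2.2.** *Let $H\succ0$, $F=I-H$ and $\|v\|=1$. Put*

$$\beta=v^TH^{-1}v,\quad\gamma=\beta\,v^THv-1,\quad w=H^v(H^{-1}-I)v,\quad\Delta=V(H)-V(H^v).$$

*Then*

$$\|Fv\|^2\le\Delta,\qquad0\le\gamma\le e^\Delta-1,\qquad|\log\beta|\le\Delta+\sqrt\Delta,\tag{6}$$

$$w=\beta Fv+\gamma v,\qquad\|w\|^2_{(H^v)^{-1}}=\beta\gamma+(\beta-1)^2\le11\beta\Delta e^{2\Delta}.\tag{7}$$

*Proof.* The Cauchy–Schwarz inequality gives $\gamma\ge0$. Let $\sigma=v^TFv$, so that $1+\gamma=\beta(1-\sigma)$. We have $\operatorname{tr}H^v=\operatorname{tr}H+\sigma$ and $\det H^v=\beta\det H$. Hence

$$\Delta=(\log\beta-\sigma)+(2\|Fv\|^2-\sigma^2).$$

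The first bracket is at least $\log(1+\gamma)\ge0$. The second is at least $\|Fv\|^2\ge\sigma^2$. This proves (6).

The vector $u=H^{-1}v-\beta v$ is orthogonal to $v$, and $(H^{-1}-I)v=(\beta-1)v+u$. Therefore

$$w=(\beta-1)v+\Pi_vHu=(\beta-1)v+\beta\Pi_vFv=\beta Fv+\gamma v,$$

$$\|w\|^2_{(H^v)^{-1}}=(\beta-1)^2+u^THu=(\beta-1)^2+\beta\gamma.$$

Finally, (6) gives $\gamma\le\Delta e^\Delta$ and

$$(\beta-1)^2/\beta\le(\log\beta)^2e^{|\log\beta|}\le\Delta e^{\Delta+3\sqrt\Delta}\le10\Delta e^{2\Delta}.\qquad\square$$

The next definition describes the inverse matrices and search directions of BFGS applied to $\frac12\|x\|^2$, with step-sizes $t_k$ and with errors.

**DEFINITION 2.1.** Let $\kappa\ge2$ and $0<\chi\le1$. For $0\le k\le N$, let $\kappa^{-1}I\preceq H_k\preceq\kappa I$ and $z_k\ne0$. Put $v_k=z_k/\|z_k\|$ and $\bar H_k=H_k^{v_k}$. We call $(H_k,z_k)$ a *$(\kappa,\chi)$-sequence with errors $\omega_k$* if, for $k<N$,

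$$\|H_{k+1}-\bar H_k\|\le\omega_k,\qquad\|z_{k+1}-\bar H_k(H_k^{-1}-t_kI)z_k\|\le\omega_k\|z_k\|,\tag{8}$$

where $0<t_k\le1$, and $t_k=1$ unless $v_k^TH_k^{-1}v_k\le e^{-\chi}$.

For such a sequence, $F_k,\beta_k,\gamma_k,w_k,\Delta_k$ denote the quantities of Lemma 2.2 for $(H_k,v_k)$. We put

$$\Lambda=V(H_0)+p\log\kappa>1.$$

By (6), $t_k<1$ implies $\Delta_k\ge\chi^2/4$. We first derive a bound of the known type, following the plan of Rodomanov and Nesterov (2021b).

**LEMMA 2.3.** *If $\sum_{k<N}\omega_k\le1/\kappa$, then $\sum_{k<N}\Delta_k\le5\Lambda$ and*

$$\|z_k\|\le(C\Lambda/k)^{k/2}\|z_0\|\qquad(\Lambda\le k\le N),$$

*where $C$ depends only on $\chi$.*

*Proof.* On the convex set $\kappa^{-1}I\preceq H\preceq\kappa I$, the gradient of $V$ has spectral norm at most $3\kappa$. Hence $V(H_{k+1})\le V(H_k)-\Delta_k+3p\kappa\omega_k$. Summation gives the first claim.

Let $\nu_k=\|z_k\|_{H_k^{-1}}=\sqrt{\beta_k}\|z_k\|$. We have

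$$\bar H_k(H_k^{-1}-t_kI)v_k=w_k+(1-t_k)v_k,\qquad\|v_k\|_{\bar H_k^{-1}}=1.$$

If $t_k<1$, then (6) and $\Delta_k\ge\chi^2/4$ give $1\le C\beta_k\Delta_ke^{2\Delta_k}$. Also $H_{k+1}^{-1}\preceq2\bar H_k^{-1}$, because $\kappa\omega_k\le1$. So (7) and (8) give

$$\nu_{k+1}^2\le C(\Delta_k+\kappa\omega_k)e^{2\Delta_k}\nu_k^2.$$

By the arithmetic–geometric mean inequality, $\nu_k^2\le e^{10\Lambda}(C\Lambda/k)^k\nu_0^2$. Now $\|z_k\|/\|z_0\|\le\kappa\nu_k/\nu_0$ and $\kappa\le e^\Lambda$. For $k\ge\Lambda$, the factors $e^{O(\Lambda)}$ can be absorbed into $C^k$. $\square$

The following theorem is the main estimate of the paper.

**THEOREM 2.1.** *For $0<\varepsilon<1$ and $0<\chi\le1$ there is a constant $C(\varepsilon,\chi)$ with the following property. Suppose that the errors of a $(\kappa,\chi)$-sequence satisfy*

$$\sum_{k<N}\omega_k\le1/\kappa,\qquad\omega_k\le(\|z_k\|/\|z_0\|)^\chi\quad(k<N).\tag{9}$$

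*If $N\ge C(\varepsilon,\chi)\Lambda$, then*

$$\|z_N\|\le2^{-(1-\varepsilon)\frac{N^2}{2(p-1)}}\|z_0\|.$$

*Proof.* Let $\eta\in(0,\chi^2/4)$ be small. Throughout, $N/\Lambda$ is taken large in terms of $\eta$ and $\chi$ only. In particular $p\le N$ and $\kappa\le e^N$. The constants in $O(\cdot)$ are absolute.

*Step 1: regular indices.* Put $l=\lceil\eta N\rceil$ and $\omega=e^{-5N}$. Lemma 2.3 and (9) give

$$\|z_k\|\le e^{-5N/\chi}\|z_0\|,\qquad\omega_k\le\omega\qquad(l\le k<N).\tag{10}$$

Call $k$ *regular* if $l<k\le N-2$ and $\Delta_k,\Delta_{k+1}\le\eta$. By Lemma 2.3, the number of regular indices is at least

$$N-l-2-10\Lambda/\eta\ge(1-2\eta)N.$$

Let $r_k=\|z_{k+1}\|/\|z_k\|$. By (8), $r_k\le2\kappa^2$ for every $k$. For regular $k$ we have $t_k=1$, and (6)–(8) give

$$\tfrac12\le\beta_k,\beta_{k+1}\le2,\qquad\|r_kv_{k+1}-\beta_kF_kv_k-\gamma_kv_k\|\le\omega,\qquad r_k=O(\sqrt\eta).\tag{11}$$

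*Step 2: a large ratio lowers $U_\delta$.* Fix $u\in[0,N]$ and put $\delta=e^{-u}$. Let $S(u)$ be the set of regular indices with $\eta r_k\ge\delta$.

For $k\in S(u)$ we have $\sqrt\kappa\,\omega\le\delta\le\eta r_k$. Since $\bar H_k^{-1}\preceq2H_{k+1}^{-1}$, it follows from (7) and (11) that

$$\sqrt{\beta_k\gamma_k}\le\|w_k\|_{\bar H_k^{-1}}\le r_k\sqrt{2\beta_{k+1}}+\sqrt\kappa\,\omega\le3r_k.$$

Thus $\gamma_k\le18r_k^2$. Multiplying the vector in (11) by $R_\delta(F_k)$ and using (5), we obtain

$$\|R_\delta(F_k)v_{k+1}\|\le\frac{2\delta+18r_k^2+\omega}{r_k}=O(\sqrt\eta).$$

For every $k$ with $l<k\le N-2$, the matrix $F_{k+2}$ is within $2\omega$ of

$$\Pi_{v_{k+1}}\Pi_{v_k}F_k\Pi_{v_k}\Pi_{v_{k+1}}.$$

By (5), this difference changes $U_\delta$ by at most $p\omega/\delta\le1/N$. Lemma 2.1 therefore gives, with an absolute constant $C_1$,

$$U_\delta(F_k)-U_\delta(F_{k+2})+\frac1N\ge\begin{cases}2(\log2-C_1\sqrt\eta),&k\in S(u),\\0,&\text{otherwise}.\end{cases}\tag{12}$$

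*Step 3: counting.* For $k=l+1$ and $k=l+2$, the matrix $F_k$ is within $\omega$ of $\Pi_{v_{k-1}}F_{k-1}\Pi_{v_{k-1}}$. The latter has rank at most $p-1$ and norm at most $\kappa$. Hence

$$U_\delta(F_k)\le(p-1)(u+\log2\kappa)+1\qquad(k=l+1,\ l+2).$$

Sum (12) over $l<k\le N-2$. The sum telescopes, and $U_\delta\ge0$, so

$$|S(u)|\le Au+O(\Lambda)\le Au+\eta N,\qquad A=\frac{p-1}{\log2-C_1\sqrt\eta}.\tag{13}$$

*Step 4: integration.* By (13), at least $(1-3\eta)N-Au$ regular indices satisfy $\log(1/(\eta r_k))>u$. These logarithms are nonnegative for all regular $k$. Integrating over $0\le u\le(1-3\eta)N/A$, an interval contained in $[0,N]$, gives

$$\sum_{k\text{ regular}}\log\frac1{\eta r_k}\ge\frac{(1-3\eta)^2N^2}{2A}.$$

We use $r_k\le2\kappa^2$ for the other indices in $[l,N)$, and $\|z_l\|\le\|z_0\|$ from (10). Then

$$\log\frac{\|z_0\|}{\|z_N\|}\ge\frac{(1-3\eta)^2N^2}{2A}-N\log\frac{2\kappa^2}{\eta}.$$

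Since $\Lambda\ge p\log\kappa$, the last term is at most $\eta N^2/(p-1)$ when $N/\Lambda$ is large. Choosing $\eta$ small in terms of $\varepsilon$ and $\chi$ completes the proof. $\square$

## 3. Algorithm Model

By the *BFGS method with unit steps* for an unconstrained problem we mean

$$x_{k+1}=x_k-B_k^{-1}\nabla f(x_k),\tag{14}$$

together with the update (3).

For problem (1) with $m\ge1$, define

$$\Phi(x)=\max\{0,g_1(x),\dots,g_m(x)\},\qquad P_\alpha(x)=f(x)+\alpha\Phi(x),$$

$$\psi(x)=\min_{\|d\|_\infty\le1}\max_j\{g_j(x)+\nabla g_j(x)^Td\},\qquad b(x)=\max\Big\{0,\frac{\Phi(x)+\psi(x)}2\Big\}.$$

These functions are continuous, and $\psi(x)$ is the value of a linear program.

**Algorithm A.**

*Initial.* Choose $x_0\in R^n$, $B_0\succ0$, $\alpha_0>0$, $\mu\in(0,\frac12)$ and $\theta\in(0,1)$. Set $x_{-1}=x_0$ and $k=0$.

*Step 1.* Compute $b(x_k)$.

*Step 2.* Find the solution $d_k$ and a multiplier $\lambda_k$ of

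$$\min_d\ \nabla f(x_k)^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad g_j(x_k)+\nabla g_j(x_k)^Td\le b(x_k),\quad j=1,\dots,m.\tag{15}$$

If $d_k=0$, stop.

*Step 3.* If $\alpha_k\ge\|\lambda_k\|_1+1$, set $\alpha_{k+1}=\alpha_k$. Otherwise set $\alpha_{k+1}=\|\lambda_k\|_1+2$. Let

$$M_k=\max\{P_{\alpha_{k+1}}(x_k),P_{\alpha_{k+1}}(x_{k-1})\}.$$

*Step 4.* If $P_{\alpha_{k+1}}(x_k+d_k)\le M_k-\mu d_k^TB_kd_k$, set $t_k=1$, $\hat d_k=0$ and go to Step 7.

*Step 5.* Take as $\hat d_k$ the shortest solution of

$$g_j(x_k+d_k)+\nabla g_j(x_k)^Td=0\qquad\text{for all }j\text{ with }\lambda_{k,j}>0.$$

Set $\hat d_k=0$ if there is no solution of length at most $\|d_k\|$.

*Step 6.* Take as $t_k$ the first $t$ in $1,\theta,\theta^2,\dots$ for which

$$P_{\alpha_{k+1}}(x_k+td_k+t^2\hat d_k)\le M_k-\mu t\,d_k^TB_kd_k.$$

*Step 7.* Set $x_{k+1}=x_k+t_kd_k+t_k^2\hat d_k$. If $s_k^Ty_k>0$, obtain $B_{k+1}$ from (3). Otherwise set $B_{k+1}=B_k$. Increase $k$ and go to Step 1.

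**REMARK.** The structure of the algorithm and the rule for skipping updates follow Zhang and Zhang (2001), with these changes.

1. The relaxation $b(x)$ is an average, as in Facchinei et al. (2021), so (15) has a strictly feasible point under the condition below. No bound on $d$ is imposed.
2. The penalty parameter is set from the multiplier, and Steps 4 and 6 use the same decrease term.
3. The vector $y_k$ uses the same multiplier at both points, as is customary.

## 4. Global Convergence

The results on Algorithm A use the following conditions.

**Assumption A.**

1. The functions $f$ and $g_j$ have locally Lipschitz continuous second derivatives.
2. At every $x$ there is $z$ with $\nabla g_j(x)^Tz<0$ for all $j$ such that $g_j(x)\ge0$.
3. The sequence $\{x_k\}$ is bounded.
4. There are $0<b_1\le b_2$ such that $b_1I\preceq B_k\preceq b_2I$ for all $k$.

The next result is of a standard kind. We include a proof because of the changes listed above.

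**THEOREM 4.1.** *Under Assumption A, Algorithm A is well defined. If it stops, it stops at a K–T point of (1). Otherwise $\{\lambda_k\}$ is bounded, $\alpha_k$ is eventually constant, $d_k\to0$, and every cluster point of $\{x_k\}$ is a K–T point.*

*Proof.* Condition A(2) gives $\psi<\Phi$ everywhere. Hence $b\le\Phi$, with strict inequality where $\Phi>0$. On a compact set containing the iterates,

$$b-\psi\ge(\Phi-\psi)/2\ge c>0.$$

So a solution $\tilde d$ of the linear program satisfies every constraint of (15) with slack at least $c$. If $q_k$ is the objective of (15), duality gives $q_k(d_k)+c\|\lambda_k\|_1\le q_k(\tilde d)\le C$. By A(4), $d_k$ and $\lambda_k$ are bounded. Each change of $\alpha_k$ increases it by at least 1, so $\alpha_k=\alpha$ for large $k$.

The K–T conditions of (15) give

$$\nabla f(x_k)^Td_k\le-d_k^TB_kd_k+\|\lambda_k\|_1(\Phi(x_k)-b(x_k)).$$

For $0\le t\le1$ we also have $\Phi(x_k+td_k+t^2\hat d_k)\le(1-t)\Phi(x_k)+tb(x_k)+Ct^2$. Hence

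$$P_{\alpha_{k+1}}(x_k+td_k+t^2\hat d_k)\le P_{\alpha_{k+1}}(x_k)-t\,d_k^TB_kd_k+Ct^2.$$

Thus Step 6 terminates and $t_k\ge c\|d_k\|^2$. For large $k$ this gives

$$P_\alpha(x_{k+1})\le M_k-c\|d_k\|^4.\tag{16}$$

In particular, $M_k$ is eventually nonincreasing and has a limit $M$.

Suppose that $\|d_k\|$ is bounded away from zero along a subsequence. Along it, (16) gives $P_\alpha(x_{k+1})\le M-c'$ for some $c'>0$ and all large $k$. Since $M_{k+2}\ge M$, we get $P_\alpha(x_{k+2})\ge M$. Then (16) gives $d_{k+1}\to0$, and so $P_\alpha(x_{k+2})-P_\alpha(x_{k+1})\to0$. This is a contradiction. Hence $d_k\to0$.

At a cluster point or a stopping point $\bar x$, the constraints of (15) give $\Phi(\bar x)\le b(\bar x)$. So $\Phi(\bar x)=b(\bar x)=0$. The K–T conditions of (15), with bounded multipliers, then give those of (1). $\square$

## 5. Superlinear Convergence

We begin with the unconstrained case. Assumption A is not needed here. If an iterate equals $x^*$, all later errors are understood to be zero.

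**THEOREM 5.1.** *There is an absolute constant $c_0>0$, and for each $0<\varepsilon<1$ a constant $C(\varepsilon)$, such that the following holds. Let $n\ge2$, $\kappa\ge2$, $\nabla f(x^*)=0$ and $W=\nabla^2f(x^*)\succ0$. Put $e_k=\|x_k-x^*\|_W$. Suppose that $f$ is twice continuously differentiable and*

$$\|W^{-1/2}\nabla^2f(x)W^{-1/2}-I\|\le\Gamma\|x-x^*\|_W\qquad\text{whenever }\|x-x^*\|_W\le e_0.$$

*If $W\preceq B_0\preceq\kappa W$ and $\Gamma e_0\le c_0\kappa^{-3}$, then iteration (14) is well defined and*

$$e_k\le2^{-(1-\varepsilon)\frac{k^2}{2(n-1)}}\,e_0\qquad\text{for all }k\ge C(\varepsilon)\,n\log\kappa.$$

*Proof.* By affine invariance we may take $x^*=0$ and $W=I$. Let $H_k=B_k^{-1}$, and let $\bar H_k=H_k^{v_k}$ with $v_k=s_k/\|s_k\|$. We show by induction that

$$e_k\le\Big(1-\frac1{4\kappa}\Big)^ke_0,\qquad\frac1{2\kappa}I\preceq H_k\preceq\Big(1+\frac1{2\kappa}\Big)I.\tag{17}$$

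Suppose this holds up to $k$. Since $\|\nabla f(x_k)-x_k\|\le\Gamma e_k^2/2$, we have

$$e_{k+1}\le\Big(1-\frac1{2\kappa}+\Gamma e_k\Big)e_k\le\Big(1-\frac1{4\kappa}\Big)e_k.$$

Thus $y_k=G_ks_k$, where the mean Hessian $G_k$ satisfies $\|G_k-I\|\le\Gamma e_k$. In particular $s_k^Ty_k>0$. The inverse form of (3) is

$$H_{k+1}=\Big(I-\frac{s_ky_k^T}{s_k^Ty_k}\Big)H_k\Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)+\frac{s_ks_k^T}{s_k^Ty_k}.$$

It gives $\|H_{k+1}-\bar H_k\|\le C\Gamma e_k$ with an absolute constant $C$. So the spectrum of $H_{k+1}$ lies within distance

$$C\Gamma\sum_{j\le k}e_j\le4C\kappa\Gamma e_0\le\frac1{2\kappa}$$

of $[1/\kappa,1]$, provided $c_0$ is small. This proves (17).

We have $s_{k+1}=H_{k+1}(B_k-G_k)s_k$. Hence $(H_k,s_k)$ is a $(2\kappa,1)$-sequence with $t_k=1$ and $\omega_k=C\kappa\Gamma e_k$. Moreover $e_k\le4\kappa\|s_k\|$ and $\|s_0\|\le2e_0$, so

$$e_k\le8\kappa e_0\|s_k\|/\|s_0\|.\tag{18}$$

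By (17) and (18), both conditions in (9) hold if $c_0$ is small. Since $V(H_0)\le n(1+\log\kappa)$, we have $\Lambda=O(n\log\kappa)$.

Apply Theorem 2.1 with $\varepsilon/2$ and use (18). The factor $8\kappa$ is absorbed by enlarging $C(\varepsilon)$. $\square$

**COROLLARY 5.1.** *Let $n\ge2$ and $\nabla f(x^*)=0$, and let $\nabla^2f$ be Lipschitz continuous near $x^*$ and positive definite at $x^*$. Consider a run of the BFGS method with $B_0\succ0$, with $s_k^Ty_k>0$ for all $k$, with unit steps for all large $k$, and with $\sum_k\|x_k-x^*\|<\infty$. Then*

$$\limsup_{k\to\infty}\frac{\log_2\|x_k-x^*\|}{k^2}\le-\frac1{2(n-1)}.$$

*Proof.* Again take $W=I$. The numbers $\|y_k-s_k\|/\|s_k\|$ are summable. Under this condition, Theorem 3.2 of Byrd and Nocedal (1989) states that $\|B_k\|$ and $\|B_k^{-1}\|$ are bounded. So for large $k$ we have $\|s_k\|\asymp\|x_k-x^*\|$. The calculation in the preceding proof gives (8) with $z_k=s_k$ and $\omega_k=O(\|s_k\|)$. A sufficiently late tail satisfies (9), and Theorem 2.1 applies to it. $\square$

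Powell (1976) proved that the conditions on the run hold from every $x_0$ and every $B_0\succ0$ in the following setting. The function $f$ is twice continuously differentiable and uniformly convex, with Hessian Lipschitz continuous near $x^*$. The step-size satisfies the Wolfe conditions with sufficient decrease constant below $\frac12$, and the unit step is taken whenever it is acceptable.

We return to Algorithm A. For the rest of this section, suppose that it does not stop, and that Assumption A and the following conditions hold.

**Assumption B.** Some cluster point $x^*$ of $\{x_k\}$, with multiplier $\lambda^*$ and active set $J$, satisfies these conditions.

1. The gradients $\nabla g_j(x^*)$, $j\in J$, are linearly independent, and $\lambda_j^*>0$ for $j\in J$.
2. The matrix $W=\nabla^2_{xx}L(x^*,\lambda^*)$ is positive definite on $T=\ker g_J'(x^*)$.
3. The dimension $p=n-|J|$ of $T$ is at least 2.

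**LEMMA 5.1.** *We have $x_k\to x^*$, and for large $k$*

$$\|x_k-x^*\|+\|\lambda_k-\lambda^*\|+\|d_{k+1}\|=O(\|d_k\|),\tag{19}$$

$$s_k/t_k=d_k+O(\|d_k\|^2),\qquad y_k/t_k=Wd_k+O(\|d_k\|^2).\tag{20}$$

*There is also $C_0>0$ such that, for large $k$,*

$$\|g_J(x_{k+1})\|\le C_0\|d_k\|^2,\tag{21}$$

*and such that $t_k<1$ implies*

$$\|g_J(x_k)\|\le C_0\|d_k\|^2,\qquad d_k^TWd_k\ge(2-2\mu-o(1))\,d_k^TB_kd_k.\tag{22}$$

*Proof.* By Assumption B, the map $(x,\lambda_J)\mapsto(\nabla_xL,g_J)$ has a nonsingular Jacobian at the solution, and $x^*$ is an isolated K–T point. Since $s_k\to0$, the set of cluster points is connected. So Theorem 4.1 gives $x_k\to x^*$, and uniqueness of the multiplier gives $\lambda_k\to\lambda^*$.

Since $\psi(x^*)<0$, we have $b(x_k)=0$ for large $k$. Then the support of $\lambda_k$ is $J$, and

$$\nabla_xL(x_k,\lambda_k)=-B_kd_k,\qquad g_J(x_k)+g_J'(x_k)d_k=0.\tag{23}$$

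The inverse function theorem gives $\|x_k-x^*\|+\|\lambda_k-\lambda^*\|=O(\|d_k\|)$. As a linear system for $d_k$ and $(\lambda_k-\lambda^*)_J$, (23) is uniformly nonsingular and has right side $O(\|x_k-x^*\|)$. So $\|d_{k+1}\|=O(\|x_{k+1}-x^*\|)=O(\|d_k\|)$, which proves (19). Since $g_J(x_k+d_k)=O(\|d_k\|^2)$, we have $\hat d_k=O(\|d_k\|^2)$, and (20) follows.

Suppose that $t_k<1$, so that Step 5 was executed. At $\hat x=x_k+d_k+\hat d_k$ we have $g_J(\hat x)=O(\|d_k\|^3)$. Hence

$$P_\alpha(\hat x)=L(\hat x,\lambda_k)+O(\|d_k\|^3)=L(x_k,\lambda_k)-d_k^TB_kd_k+\tfrac12d_k^TWd_k+O(\|d_k\|^3).$$

Step 3 and strict complementarity give

$$P_\alpha(x_k)-L(x_k,\lambda_k)\ge\Phi(x_k)+\sum_{j\in J}\lambda_{k,j}(\Phi(x_k)-g_j(x_k))\ge c\|g_J(x_k)\|.$$

The point $\hat x$ was rejected in Step 6, so

$$c\|g_J(x_k)\|+(1-\mu)d_k^TB_kd_k\le\tfrac12d_k^TWd_k+O(\|d_k\|^3).$$

This proves (22). Finally, $g_J(x_{k+1})=(1-t_k)g_J(x_k)+O(\|d_k\|^2)$, which gives (21) for every value of $t_k$. $\square$

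Fix $0<\chi<\log(2-2\mu)$. Call $k$ *tangential* if $\|g_J(x_k)\|\le C_0\|d_k\|^{1+\chi}$. By (21), a large index that is not tangential satisfies

$$\|d_k\|<\|d_{k-1}\|^{2/(1+\chi)}.\tag{24}$$

The idea that a step is either nearly tangential or accompanied by fast progress goes back to Powell (1978); see also Byrd and Nocedal (1991).

**LEMMA 5.2.** *For $0<\varepsilon<1$ there are $k_0$ and $C$ with the following property. If $l\ge k_0$ and the indices $l,\dots,l+N$ are all tangential, then*

$$\|d_{l+N}\|\le C\,2^{-(1-\varepsilon)\frac{N^2}{2(p-1)}}\|d_l\|.$$

*Proof.* Let the columns of $Z$ be a basis of $T$ with $Z^TWZ=I$, and put $H_k=(Z^TB_kZ)^{-1}$. By A(4), $\kappa^{-1}I\preceq H_k\preceq\kappa I$ for some fixed $\kappa\ge2$. In particular, $\Lambda$ is bounded independently of the index at which we start.

Let $Zz_k$ be the orthogonal projection of $d_k$ on $T$. For large tangential $k$, (19) and (23) give

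$$d_k=Zz_k+O(\|d_k\|^{1+\chi}),\qquad\|z_k\|\asymp\|d_k\|.$$

By (20), $s_k^Ty_k>0$, so the update is performed. Formula (3) is unchanged when $s_k$ and $y_k$ are scaled by the same factor. Hence $B_{k+1}$ is within $O(\|d_k\|^\chi)$ of the update of $B_k$ with the pair $(Zz_k,WZz_k)$. Restricting to $T$ and using (4), we obtain

$$H_{k+1}=\bar H_k+O(\|z_k\|^\chi).$$

Next, (23) gives

$$B_{k+1}d_{k+1}=B_kd_k-y_k-g_J'(x_{k+1})^T(\lambda_{k+1}-\lambda_k)_J.$$

Multiply by $Z^T$. Since $g_J'(x^*)Z=0$, the last term becomes $O(\|d_k\|^2)$ by (19). If $k+1$ is also tangential, it follows that

$$z_{k+1}=\bar H_k(H_k^{-1}-t_kI)z_k+O(\|z_k\|^{1+\chi}).$$

If $t_k<1$, then (22) gives $\beta_k\le1/(2-2\mu)+o(1)\le e^{-\chi}$. So $(H_k,z_k)$, $l\le k\le l+N$, is a $(\kappa,\chi)$-sequence with errors $\omega_k=C\|z_k\|^\chi$.

It remains to check (9). Choose a fixed length $N_0$ for which the factor in Lemma 2.3 is at most $\frac12$. Since $d_k\to0$, that lemma applies to every sufficiently late window of this length. It gives $\|z_{k+N_0}\|\le\frac12\|z_k\|$ within our interval. Together with (19), this shows that $\sum_k\omega_k\le C\|z_l\|^\chi$.

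Thus (9) holds when $k_0$ is large, and Theorem 2.1 proves the claim for all $N$ above a fixed bound. For smaller $N$ it follows from (19), after enlarging $C$. $\square$

**THEOREM 5.2.** *Under Assumptions A and B, an infinite sequence generated by Algorithm A satisfies*

$$\limsup_{k\to\infty}\frac{\log_2\|x_k-x^*\|}{k^2}\le-\frac1{4(p-1)}.$$

*If the functions $g_j$, $j\in J$, are affine, the right side can be replaced by $-1/(2(p-1))$.*

*Proof.* Let $a_k=\log_2(1/\|d_k\|)$, so that $a_k\to\infty$. Take $\varepsilon$ and $\chi$ small, and put

$$h=\frac{1-2\varepsilon}{2(p-1)},\qquad q=\frac2{1+\chi}-\chi>1.$$

Fix a large $k_0$. For $k>k_0$, let $k_1<\dots<k_r$ be the indices in $(k_0,k]$ that are not tangential. Put $k_{r+1}=k+1$, and

$$N_j=k_{j+1}-k_j,\qquad A_j=a_{k_{j+1}-1}\qquad(0\le j\le r).$$

Apply Lemma 5.2 to the indices strictly between $k_j$ and $k_{j+1}$, and use (19) for the first step. This gives

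$$A_j\ge a_{k_j}+hN_j^2-C_2,$$

where $C_2$ does not depend on $j$, $k$ or the large index $k_0$.

Increase $k_0$ so that $\chi a_i\ge C_2$ for all $i\ge k_0$. Then $A_0\ge hN_0^2$, and (24) gives $A_j\ge qA_{j-1}+hN_j^2$ for $j\ge1$. By the Cauchy–Schwarz inequality,

$$a_k=A_r\ge h\sum_{j=0}^rq^{r-j}N_j^2\ge h\Big(1-\frac1q\Big)(k+1-k_0)^2.$$

Use (19), let $k\to\infty$, and then let $\varepsilon,\chi\to0$. Since $q\to2$, the first claim follows.

If $g_J$ is affine, then $g_J(x_{k+1})=(1-t_k)g_J(x_k)$ for large $k$. Either $g_J(x_k)$ is eventually zero, or $t_k<1$ for all large $k$ and (22) applies. In both cases all large indices are tangential, and Lemma 5.2 gives the second claim. $\square$

## 6. Some Discussions and Examples

We now show that the constant in Theorem 5.1 is optimal. For $f(x)=\frac12\|x\|^2$ and $F_k=I-B_k^{-1}$, iteration (14) is exactly

$$x_{k+1}=F_kx_k,\qquad F_{k+1}=\Pi_{v_k}F_k\Pi_{v_k},\qquad v_k=\frac{(I-F_k)x_k}{\|(I-F_k)x_k\|}.\tag{25}$$

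By a *trajectory* we mean a solution of (25) with $0\preceq F_0\preceq\frac12I$. Along a trajectory, $F_k\succeq0$ and $\|F_k\|$ does not increase. We write $\rho_k=\|x_{k+1}\|/\|x_k\|\le\|F_k\|$. In the next two lemmas all constants are absolute.

The first lemma describes a stage in which one eigenvalue of $F_k$ is roughly halved at each step.

**LEMMA 6.1.** *Let $\eta>0$ be sufficiently small. Suppose that $\|a_0\|=1$, $0<\ell_0\le\eta$, and*

$$\|F_0-\ell_0a_0a_0^T\|\le\zeta,\qquad\Big|\frac{(a_0^Tx_0)^2}{\|x_0\|^2}-\frac12\Big|\le\eta.$$

*Define numbers $\ell_k$ and unit vectors $a_k$ by $\sqrt{\ell_{k+1}}\,a_{k+1}=\sqrt{\ell_k}\,\Pi_{v_k}a_k$. As long as $\eta\ell_k\ge\zeta$,*

$$\ell_{k+1}/\ell_k=\tfrac12+O(\eta),\qquad\rho_k\ge\ell_k/2,\qquad\|F_k\|\le2\ell_k.$$

*Proof.* Projections do not increase norms, so $\|F_k-\ell_ka_ka_k^T\|\le\zeta$. Put $u_k=x_k/\|x_k\|$ and $c_k=(a_k^Tu_k)^2$. If $|c_k-\frac12|\le\frac1{10}$ and $\eta\ell_k\ge\zeta$, then

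$$\rho_k\ge\ell_k(\sqrt{c_k}-\eta)\ge\ell_k/2,\qquad v_k=u_k+O(\ell_k),\qquad u_{k+1}=\pm a_k+O(\zeta/\ell_k).$$

Both $\ell_{k+1}/\ell_k$ and $(a_{k+1}^Ta_k)^2$ equal $1-(a_k^Tv_k)^2$. Therefore

$$\ell_{k+1}/\ell_k=1-c_k+O(\ell_k)\in[\tfrac13,\tfrac23],\qquad c_{k+1}=1-c_k+O(\ell_k+\zeta/\ell_k).$$

The sums of $\ell_k$ and of $\zeta/\ell_k$ over these indices are each at most $3\eta$. By induction $c_k=\frac12+O(\eta)$, and the claims follow. $\square$

The second lemma starts a new stage at a prescribed time by adding one variable.

**LEMMA 6.2.** *There is $c_1\in(0,1)$ such that the following holds. Let $0<\phi\le\frac12$, and let $(x_k,F_k)$ be a trajectory in $R^d$ with $\|F_0\|\le c_1\phi^2$ and $x_{N+1}\ne0$. Then there is a trajectory $(\tilde x_k,\tilde F_k)$ in $R^{d+1}$ with*

$$\tilde F_0=\operatorname{diag}(F_0,\phi),\qquad\|\tilde x_0\|\le2\|x_0\|,\qquad\|\tilde x_{N+1}\|\ge\|x_{N+1}\|.$$

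*Moreover, if $a$ is the last coordinate vector, then*

$$\|\tilde F_{N+1}-\phi aa^T\|+\Big|\frac{(a^T\tilde x_{N+1})^2}{\|\tilde x_{N+1}\|^2}-\frac12\Big|=O(\|F_N\|/\phi^2).$$

*Proof.* Write

$$\tilde x_k=\begin{pmatrix}x_k'\\ \xi_k\|x_k\|\end{pmatrix},\qquad\tilde F_k=\begin{pmatrix}F_k'&u_k\\u_k^T&\phi_k\end{pmatrix},\qquad D_k=\frac{\|x_k'-x_k\|}{\|x_k\|}+\|F_k'-F_k\|.$$

Start with $x_0'=x_0$ and $\xi_0>0$. Then the following conditions hold at $k=0$:

$$\xi_k>0,\qquad D_k\le\xi_k^2,\qquad\|u_k\|\le\phi\xi_k/4,\qquad|\phi_k-\phi|\le\phi\xi_k^2.\tag{26}$$

Suppose that (26) holds for some $k\le N$ and that $\xi_k\le\frac14$. The last row of $\tilde x_{k+1}=\tilde F_k\tilde x_k$ gives

$$\rho_k\xi_{k+1}=\phi_k\xi_k+u_k^Tx_k'/\|x_k\|\ge\phi\xi_k/2.\tag{27}$$

The other rows give $x_{k+1}'=x_{k+1}+O(\xi_k^2)\|x_k\|$.

The new direction is $\tilde v_k=(v_k+O(\xi_k^2),\,O(\xi_k))$, so

$$\Pi_{\tilde v_k}=\begin{pmatrix}\Pi_{v_k}+O(\xi_k^2)&O(\xi_k)\\O(\xi_k)&1+O(\xi_k^2)\end{pmatrix}.$$

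Since $\|\tilde F_k\|\le\phi$, block multiplication gives

$$F_{k+1}'=F_{k+1}+O(\xi_k^2),\qquad u_{k+1}=O(\phi\xi_k),\qquad\phi_{k+1}=\phi+O(\phi\xi_k^2).$$

Combining these estimates with (27), we obtain

$$D_{k+1}=O(\rho_k/\phi^2)\,\xi_{k+1}^2,\qquad\|u_{k+1}\|=O(\rho_k)\,\xi_{k+1},\qquad|\phi_{k+1}-\phi|=O(\rho_k^2/\phi)\,\xi_{k+1}^2.\tag{28}$$

Now $\rho_k\le c_1\phi^2$. For small $c_1$, it follows that (26) holds at $k+1$ and that $\xi_k\le\xi_{k+1}/8$.

Increase $\xi_0$ from zero until $\max\{4\xi_0,\dots,4\xi_N,\xi_{N+1}\}$ first equals 1. Up to and including this value, $D_k\le\frac1{16}$ for $k\le N$. So these $\tilde x_k$ are nonzero, and the trajectory depends continuously on $\xi_0$. At this value $\xi_k\le\frac18$ for $k\le N$, and therefore $\xi_{N+1}=1$. The claims follow from (28) with $k=N$, since $\rho_N\le\|F_N\|$ and $\|F_{N+1}\|\le\|F_N\|$. $\square$

**THEOREM 6.1.** *Let $n\ge2$, $\varepsilon>0$ and $f(x)=\frac12\|x\|^2$. There is a diagonal matrix $B_0$ with $I\preceq B_0\preceq2I$ for which iteration (14) has the following properties.*

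*(1) For every sufficiently large $k$ there is $x_0\ne0$ with*

$$\|x_k\|\ge2^{-(1+\varepsilon)\frac{k^2}{2(n-1)}}\|x_0\|.$$

*(2) There is a single $x_0\ne0$ with $\|x_k\|\ge2^{-(1+\varepsilon)k^2/2}\|x_0\|$ for all large $k$.*

*Proof.* Take $\eta$ small. Put $\phi_{n-1}=\eta$ and $\phi_j=c_1\phi_{j+1}^2$ for $1\le j<n-1$. Define $B_0$ by

$$I-B_0^{-1}=\operatorname{diag}(0,\phi_1,\dots,\phi_{n-1}).$$

Let $Q$ be a large number. Below, $C$ is absolute, while the constants in $O_*(\cdot)$ may depend on $n$ and $\eta$ but not on $Q$.

Consider a stage as in Lemma 6.1, with $\ell_0=\phi_j$ and with $\zeta$ equal to a fixed multiple of $2^{-Q}$. Let $r$ be the last index with $\eta\ell_r\ge\zeta$. That lemma gives $r=(1+O(\eta))Q+O_*(1)$, and

$$\|F_r\|=O_*(2^{-Q}),\qquad\sum_{k\le r}\log_2\frac1{\rho_k}\le(1+C\eta)\frac{Q^2}2+O_*(Q).\tag{29}$$

We claim that for each $j=1,\dots,n-1$ there are a trajectory in $R^{j+1}$, starting from $F_0=\operatorname{diag}(0,\phi_1,\dots,\phi_j)$, and an index $N$ such that

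$$N\ge j(1-C\eta)Q-O_*(1),\qquad\|F_N\|=O_*(2^{-Q}),$$

$$\log_2\frac{\|x_0\|}{\|x_{N+1}\|}\le j(1+C\eta)\frac{Q^2}2+O_*(Q).$$

For $j=1$, use one stage with $x_0=(1,1)^T$ and $\zeta=2^{-Q}$.

To pass from $j$ to $j+1$, apply Lemma 6.2 with $\phi=\phi_{j+1}$. For large $Q$, the new trajectory satisfies the hypotheses of Lemma 6.1 at time $N+1$, with $\ell_0=\phi_{j+1}$ and with $\zeta$ a fixed multiple of $2^{-Q}$. Following it through this stage and using (29) proves the claim.

Now take $j=n-1$. Given $k$, choose

$$Q=\frac{k}{(n-1)(1-C\eta)}+O_*(1)$$

so that $N\ge k$. Since $\|x_k\|\ge\|x_{N+1}\|$, statement (1) follows when $\eta$ is small in terms of $\varepsilon$.

For (2), take $x_0=(1,1,0,\dots,0)^T$. The iterates stay in the first coordinate plane, where Lemma 6.1 applies for all $k$ with $\zeta=0$. $\square$

**EXAMPLE 6.1.** Consider the problem

$$\min_{(x,\xi)\in R^p\times R}\ \tfrac12\|x\|^2+\xi\quad\text{s.t.}\quad-\xi\le0.$$

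Start Algorithm A at $(x_0,0)$ with the matrix $\operatorname{diag}(B_0,1)$, where $x_0$ and $B_0$ come from Theorem 6.1 in dimension $p$. The constraint is active in every subproblem, with multiplier 1. The matrices stay between $I$ and $2I$, so Step 4 accepts every unit step. Assumptions A and B hold, and the $x$-components follow (25). Thus both lower bounds of Theorem 6.1 apply to Algorithm A.

Statement (2) shows that BFGS with unit steps need not be $j$-step quadratically convergent for any $j$. It differs in this respect from variable metric methods with exact line search (Burmeister, 1973) and from Broyden's method (Gay, 1979).

Three points are not settled here.

1. For $n\ge3$, the starting point in Theorem 6.1(1) depends on $k$. This proves that the uniform bound of Theorem 5.1 is sharp. For the asymptotic rate of a single run, sharpness is proved only in dimension two.
2. We do not know whether the factor 2 lost in Theorem 5.2 for curved constraints is necessary.
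3. Theorem 5.2 assumes the matrix bounds A(4), as Zhang and Zhang (2001) do. Theorem 5.1 and Corollary 5.1 do not need this assumption.
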